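# Lower Bounds for Computing Flows using Electrical Flows with Limited Reweighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Rao and Srivastava approximate a flow of value $F$ in an undirected unit capacity graph with $m$ edges using $O(\frac1\epsilon\sqrt{m/F})$ unweighted electrical flows. We show that this count is optimal up to a logarithmic factor when $F\ge\sqrt m/\epsilon$ and the demand may have many sources and sinks. The lower bound holds in a distributed model whose rounds consist of one exact electrical flow computation, one exchange of $O(\log m)$-bit words between neighbors, and one broadcast word. The processors may be randomized and may know the whole graph.

We then study reweighting in the same model, with a solver of inverse polynomial accuracy. If resistances are chosen adaptively from $[1,\kappa]$, where $\kappa\le m/F$, then $\tilde\Omega(\min\{\sqrt F,\frac1\epsilon\sqrt{m/(\kappa F)}\})$ rounds are necessary. Conversely, every graph has one resistance vector in this range, obtained nonconstructively, with which $\tilde O(\frac1\epsilon\sqrt{m/(\kappa F)}+\frac1{\epsilon^2})$ rounds suffice for every feasible demand.

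Finally, on suitable rectangular grids, every fixed choice of polynomially bounded resistances requires $\tilde\Omega(\epsilon^{-1/4})$ rounds.

**Keywords:** Maximum flow, electrical flow, lower bounds, preconditioning

## 1. INTRODUCTION

Many maximum flow algorithms are reductions to a sequence of electrical flow computations. The algorithm of Lee, Rao and Srivastava [LRS13] is unusual among them because it never changes the resistances. It repeatedly reroutes the overflow on congested edges through the same network, and with Nesterov's acceleration it finishes in $O(\frac1\epsilon\sqrt{m/F})$ iterations. Its authors closed by asking whether a diagonal preconditioner, that is, a different choice of resistances, could lower this count.

In this paper we ask how far the count can fall if the iteration is replaced by an arbitrary one. We place a processor of unlimited power at every vertex and edge. Each knows the graph, but only its own part of the demand. In one round the processors compute an electrical flow for injections of their choice, exchange a word with their neighbors, and hear a word from a coordinator who sees everything. This covers momentum, line searches and arbitrary nonlinear edge updates. In this introduction words have logarithmic length and $\epsilon\le1/8$.

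To see the obstacle, consider a long chain of high capacity with a few side edges at regular intervals. The demand can force the side edges to be saturated, so that any further flow must travel along the chain. Electrical current ignores saturation and escapes through the side edges. A global Laplacian solve therefore carries news only a short distance along the chain, and with many chains the coordinator cannot carry it all.

Our first result applies this idea to a butterfly of balanced Wheatstone bridges, in which the far field of an injection cancels exactly. With unit resistances, even an exact solver must be called

$$\Omega\Big(\frac1{\log m}\min\Big\{\sqrt F,\ \frac1\epsilon\sqrt{\frac mF}\Big\}\Big)$$

times (Theorem 1). So the bound of [LRS13] has the right dependence on $m$, $F$ and $\epsilon$ simultaneously once $F\ge\sqrt m/\epsilon$. For iterations which, like theirs, only reroute edge flows and have no coordinator, the same graphs give $\Omega(m^{1/3}/\epsilon^{2/3})$ for $\epsilon\ge1/m$ (Corollary 1). On sparse graphs these are the exponents in their worst-case running time $\tilde O(mn^{1/3}/\epsilon^{2/3})$.

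Our remaining results address the preconditioning question. They assume a solver that guarantees only inverse polynomial accuracy, as fast solvers do. We show that resistances in $[1,\kappa]$ save a factor of $\sqrt\kappa$ and no more. The number of rounds is

$$\tilde\Theta\Big(\frac1\epsilon\sqrt{\frac m{\kappa F}}\Big)\qquad\text{whenever}\qquad\frac1\epsilon\sqrt{\frac m\kappa}\le F\le\frac{\epsilon^2m}\kappa .$$

The lower bound (Theorem 2) allows new resistances in every round. The upper bound (Theorem 3) uses one resistance vector that depends only on the graph, and which we do not know how to compute efficiently.

A fixed preconditioner can thus remove the polynomial dependence on $m$. It cannot remove the polynomial dependence on $1/\epsilon$. On suitable grids, every fixed polynomially bounded resistance vector requires $\tilde\Omega(\epsilon^{-1/4})$ rounds, and $\tilde\Omega(m^{1/6})$ rounds for an exact flow (Theorem 4).

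The hard demands have many sources and sinks. This is unavoidable when the graph is known, since the coordinator could simply announce a pair $s,t$. Theorem 2 also holds for maximum $st$-flow when the processors know only their own edges (Remark 1).

### 1.1 Related Work

The closest earlier lower bounds that we know concern individual algorithms. Remark 3 of [LRS13] argues that their iteration takes $\sqrt{m/F}$ steps on a union of long and short parallel paths. That example does not address $\epsilon$, and one line search solves it. Christiano et al. [CKM+11] give a bad example for their reweighting scheme. We borrow from both the use of parallel paths to combine high capacity with low conductance.

For general matrix games, Kornowski and Shamir [KS24] and Karmarkar, O'Carroll and Sidford [KOS26] study the number of matrix-vector products needed. The lower bounds there use unknown matrices that need not come from graphs. Our counting argument instead follows the moving cut method of Peleg and Rubinovich [PR00] and Das Sarma et al. [DHK+12]. The new task is to control what a Laplacian solver carries across the cut.

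Goranci, Henzinger, Räcke and Sricharan [GHRS26] recently combined Brouwer's theorem with the localization of electrical flows [SRS18, GNS26] to show that a single electrical routing is $O(\log n)$-competitive. Lemma 3 adapts their idea to bounded resistances. Our algorithm couples an accelerated method [AT06] with a soft-max potential as in [She13, KLOS14].

We count rounds, and do not bound the running time of general algorithms. Maximum flow is solvable in almost-linear time [CKL+22], and a recent preprint gives nearly linear time [Wic26].

## 2. PRELIMINARIES AND NOTATION

### 2.1 Demands and Flows

Let $G=(V,E)$ be a connected unit capacity graph with $n$ vertices and $m$ edges. Let $B$ be its signed incidence matrix, so that $(B^Tf)(v)$ is the net flow out of $v$. Write $B_\infty=[-1,1]^E$. A *demand* is an integer vector $d\perp\mathbf 1$, and its *value* is $F=\|d\|_1/2$. It is *feasible* if $d=B^Tf$ for some $f\in B_\infty$. An *$\epsilon$-approximate flow* for $d$ is a vector $f\in B_\infty$ with

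$$\|B^Tf-d\|_1\le\epsilon F.$$

A feasible $st$-flow of value $(1-\epsilon/2)F$ is an example. The numerical phase of [LRS13] yields an $O(\epsilon)$-approximate flow after scaling and truncation, before its combinatorial cleanup.

For $W\subseteq V$, let $\partial W$ be the set of vertices outside $W$ with a neighbor in $W$. Let $E(W)$ be the set of edges with at least one endpoint in $W$. For a vector $\xi$ on $V$, write $\xi(W)=\sum_{v\in W}\xi(v)$.

### 2.2 Electrical Flows

For resistances $r\in[1,\kappa]^E$, put $C=\mathrm{diag}(1/r_e)$ and $L_r=B^TCB$. The *electrical flow* for an injection $a\perp\mathbf1$ is $CBL_r^+a$. A function $h$ is *harmonic* on $W$ if $L_rh$ vanishes on $W$.

**FACT 1.** *For $W\subsetneq V$ we have $L_r^+a=\varphi_W+h$, where $\varphi_W$ depends only on $a|_W$ and $r|_{E(W)}$, the function $h$ is harmonic on $W$, and $\|h\|_\infty\le n\kappa\|a\|_1$.*

Indeed, let $\varphi_W$ vanish off $W$ and solve $L_r\varphi_W=a$ on $W$. No current exceeds $\|a\|_1$, so $\|L_r^+a\|_\infty\le n\kappa\|a\|_1$. The maximum principle transfers this bound to $h$.

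### 2.3 The Model

A *word* is a multiple of $2^{-b}$ in $[-2^b,2^b]$. Every vertex and edge is a processor with unlimited memory and computing power. It knows $G$, its own position in $G$, and a shared random string. Vertex $v$ also knows $d(v)$. A *coordinator* sees all inputs and states. In each *round* the following happen simultaneously.

1. Each vertex chooses a word $a(v)$, with $a\perp\mathbf1$, and each edge chooses $r_e\in[1,\kappa]$. The solver tells each edge its current in $CBL_r^+a$.
2. Each vertex sends one common word to its edges, and each edge sends one word to its endpoints.
3. The coordinator sends one word to everybody.

At the end each edge outputs $f(e)$. The algorithm *solves* a demand if $f$ is an $\epsilon$-approximate flow with probability at least $2/3$.

An *exact solver* reports the true real currents. A *$b$-bit solver* may err by $2^{-b}$ on each edge, and an algorithm that uses one must work for every solver with this guarantee. Our lower bounds are asserted when the quantity inside $\Omega(\cdot)$ exceeds a large absolute constant.

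## 3. THE COUNTING ARGUMENT

In this section we reduce all of our lower bounds to a statement about the solver.

A system of $w$ *rails of capacity $k$* consists of disjoint, pairwise nonadjacent vertex sets $R_1,\dots,R_w$. Each $R_x$ has two *ends* $p_x,p'_x$, joined inside $R_x$ by $k$ edge-disjoint paths. Let $Y$ be the set of remaining vertices. We call the edges between the rails and $Y$ *spurs*, orient them toward $Y$, and let $J$ be their number.

Let $f_0$ send one unit along every spur. For $\beta\in\{\pm1\}^w$ define

$$d_\beta=B^Tf_0+k\sum_x\beta_x(\chi_{p_x}-\chi_{p'_x}).$$

Each $d_\beta$ is feasible and has value between $J$ and $J+wk$.

A sequence of *windows* consists of sets $W_0\supseteq\dots\supseteq W_N$ and a set $Z$ disjoint from $W_0$, such that:

- $W_0$ contains no end of a rail;
- $\partial W_j\subseteq W_{j-1}\cup Z$ for $1\le j\le N$;
- every path from $p_x$ to $p'_x$ in $R_x$ meets $W_N$.

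A solver *leaks $\Lambda$ bits* if, in each round $j\le N$, its answers on $E(W_j)$ are determined by $a|_{W_{j-1}}$, by $r|_{E(W_{j-1})}$, and by a $\Lambda$-bit *label* computed from the whole query.

**LEMMA 1 (COUNTING).** *Suppose that $N\ge1$, that the solver leaks $\Lambda$ bits, and that*

$$\epsilon(J+wk)\le wk/4.\tag{1}$$

*If an $N$-round algorithm solves every $d_\beta$, then $w=O(N(\Lambda+b|Z|+b))$.*

PROOF. We first show that the output on $E(W_N)$ nearly determines $\beta$. Let $f$ be an $\epsilon$-approximate flow and put $\xi=B^Tf-d_\beta$. By (1), $\|\xi\|_1\le wk/4$.

Let $S_x$ be the set of vertices reachable from $p_x$ in $R_x\setminus W_N$, so that $p'_x\notin S_x$. Let $\psi_x$ be the net flow from $S_x$ to $R_x\setminus S_x$. It depends only on $f|_{E(W_N)}$. We have

$$\xi(Y)=\sum_{\text{spurs }e}(1-f(e)),\qquad \xi(S_x)=\psi_x-k\beta_x-\sum_{\text{spurs }e\text{ at }S_x}(1-f(e)).$$

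Every term $1-f(e)$ is nonnegative, so

$$\sum_x|\psi_x-k\beta_x|\le\sum_x|\xi(S_x)|+\xi(Y)\le wk/4.\tag{2}$$

Hence the sign of $\psi_x$ differs from $\beta_x$ for at most $w/4$ indices.

Now fix a random string for which the algorithm succeeds on at least half of the vectors $\beta$. The *transcript* consists of the labels and the words sent by $Z$ and by the coordinator. We claim that it determines the states of the processors in $W_j\cup E(W_j)$ after round $j$.

This holds for $j=0$, because $d_\beta|_{W_0}$ does not depend on $\beta$. In round $j$, these processors hear only from $W_{j-1}\cup E(W_{j-1})$, from $Z$, from the coordinator and from the solver. The solver's answers are determined by the label and by choices made in $W_{j-1}\cup E(W_{j-1})$. The claim follows by induction.

So the successful $\beta$ with a given transcript lie in a Hamming ball of radius $w/4$. By Hoeffding's inequality this ball has at most $2^we^{-w/8}$ points. There are therefore at least $e^{w/8}/2$ transcripts, each of length $O(N(\Lambda+b|Z|+b))$. □

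## 4. THE UNWEIGHTED LOWER BOUND

In this section we construct graphs on which an exact solver leaks only one number per round.

We use the following parameters here, with $\kappa=1$, and again in Section 5. Given $F\ge1$, $1\le\kappa\le m/F$ and $\epsilon\le1/8$, set

$$T=\Big\lfloor\min\Big\{\sqrt F,\ \frac1\epsilon\sqrt{\frac m{\kappa F}}\Big\}\Big\rfloor,\qquad k=\lceil16\epsilon T\rceil,$$

and let $w$ be the least power of two that is at least $F/T$. Then

$$w\ge T,\qquad wT=\Theta(F),\qquad k\le2T,\qquad wTk^2\kappa=O(m).\tag{3}$$

If $wT\le J\le2wT$, then (1) holds and every $d_\beta$ has value $\Theta(F)$.

Write $w=2^D$. The graph has a *junction* $(i,x)$ for each *level* $0\le i\le T$ and each $x\in\{0,1\}^D$. Let $x^{(i)}$ denote $x$ with bit $i\bmod D$ flipped. For $1\le i\le T$, *stage* $i$ contains the following for every $x$:

- a *cable* of $k$ internally disjoint paths of length $2k$ from $(i-1,x)$ to $(i,x)$;
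- a *cross path* of length $2$ from $(i-1,x)$ to $(i,x^{(i)})$.

A cable has capacity $k$ and a cross path has capacity $1$, but both have conductance $1/2$. The graph is connected once $T\ge D$.

Rail $x$ consists of the junctions $(i,x)$ and the cables between them, with ends $(0,x)$ and $(T,x)$. The edges of the cross paths are the $J=2wT$ spurs. Let $V[i,i']$ consist of the junctions at levels $i,\dots,i'$ and the interior vertices of the stages between them.

**LEMMA 2 (EXACT CANCELLATION).** *Let $D\le i<i'\le T-D$. Suppose that $h$ is harmonic on $V[i-D,i'+D]$ for unit resistances, and that $Bh$ carries zero net current across stage $i+1$. Then $h$ is constant on $V[i,i']$.*

PROOF. For $i-D<l<i'+D$, eliminating the interior vertices of the paths gives

$$4h(l,x)=h(l-1,x)+h(l-1,x^{(l)})+h(l+1,x)+h(l+1,x^{(l+1)}).$$

Fix a nonempty set $A$ of bit positions, and put $\hat h_l=\sum_x(-1)^{\sum_{c\in A}x_c}h(l,x)$. Then

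$$4\hat h_l=\lambda_l\hat h_{l-1}+\lambda_{l+1}\hat h_{l+1},\tag{4}$$

where $\lambda_l=0$ if $l\bmod D\in A$, and $\lambda_l=2$ otherwise.

Choose $s\in(i-D,i]$ and $s'\in(i',i'+D]$ with $\lambda_s=\lambda_{s'}=0$. Let $l$ be the first index in $[s,s')$ at which $|\hat h_l|$ attains its maximum $M$ over that range. If $M>0$, then $\lambda_l|\hat h_{l-1}|<2M$ and $\lambda_{l+1}|\hat h_{l+1}|\le2M$, contradicting (4).

So all nonconstant Fourier coefficients vanish, and $h$ is constant on each of the levels $i,\dots,i'$. The net current across each stage between them is zero, by conservation. It also equals $w$ times the difference between the two adjacent levels. Thus all these levels have the same value, and so do the paths between them. □

**THEOREM 1.** *Let $1\le F\le m$, $0<\epsilon\le1/8$ and $b\ge\log_2m$. There is a graph with $O(m)$ edges and a family of feasible demands of value $\Theta(F)$ with the following property. Any algorithm that solves all of them using unit resistances, even with an exact solver, takes*

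$$\Omega\Big(\frac1b\min\Big\{\sqrt F,\ \frac1\epsilon\sqrt{\frac mF}\Big\}\Big)$$

*rounds.*

PROOF. By (3), the graph above has $O(m)$ edges, and $D\le b+1$. Let $N=\lfloor cT/b\rfloor$ for a small constant $c$. Take $Z=\emptyset$ and

$$W_j=V[\,1+j(D+1),\ T-1-j(D+1)\,].\tag{5}$$

The label in round $j$ is the sum of $a$ over the vertices to the left of $W_{j-1}$. It has $O(b)$ bits.

Suppose that $a$ and $a'$ agree on $W_{j-1}$ and have the same label. Then $h=L_{\mathbf 1}^+(a-a')$ is harmonic on $W_{j-1}$ and sends no net current through it. By Lemma 2, $h$ is constant on $V[j(D+1),T-j(D+1)]$, which contains $W_j\cup\partial W_j$. So the two queries have the same answers on $E(W_j)$, and the solver leaks $O(b)$ bits.

If $N$ rounds sufficed, Lemma 1 would give $T\le w=O(Nb)=O(cT)$. This is false for small $c$. □

Call an algorithm a *rerouting algorithm* if it has no coordinator, uses unit resistances, and only makes queries $a=\lambda d+B^Tg$, where $\lambda$ is fixed in advance and each edge $e$ chooses $g(e)$. The numerical phase of the flow algorithm in [LRS13] is of this kind.

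**COROLLARY 1.** *For $1/m\le\epsilon\le1/8$, there is a graph with $O(m)$ edges on which any rerouting algorithm that solves all feasible demands takes $\Omega(m^{1/3}/\epsilon^{2/3})$ rounds. This holds even with an exact solver and with arbitrary real numbers in place of words.*

PROOF. Use the same construction with $D=1$, $T=\lfloor m^{1/3}\epsilon^{-2/3}\rfloor$ and $k=\lceil16\epsilon T\rceil$. It has $O(Tk^2)=O(m)$ edges and satisfies (1). Use the windows (5) with $N=\lfloor(T-2)/4\rfloor$, and compare the executions on $\beta=(1,-1)$ and $\beta=(-1,1)$ with the same random string.

The sum of $d_\beta$ to the left of $W_{j-1}$ is the same in both. The sum of $B^Tg$ there depends only on $g|_{E(W_{j-1})}$. By the induction in Lemma 1, the two executions have the same labels and the same outputs on $E(W_N)$. They cannot both satisfy (2), so one demand is solved with probability at most $1/2$. □

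## 5. THE REWEIGHTED LOWER BOUND

In this section we let the algorithm choose the resistances. It can then unbalance the bridges, so we replace exact cancellation by exponential decay.

**THEOREM 2.** *Let $F\ge1$, $1\le\kappa\le m/F$, $0<\epsilon\le1/8$ and $b\ge\log_2m$. There is a graph with $O(m)$ edges and a family of feasible demands of value $\Theta(F)$ with the following property. Any algorithm that solves all of them using a $b$-bit solver and adaptively chosen resistances in $[1,\kappa]$ takes*

$$\Omega\Big(\frac1b\min\Big\{\sqrt F,\ \frac1\epsilon\sqrt{\frac m{\kappa F}}\Big\}\Big)$$

*rounds.*

PROOF. Take $T,k,w$ as in Section 4. Build the same rails, but give the paths in each cable length $\lceil2k\kappa\rceil$. Omit the cross paths, and join every junction by one edge to a new vertex $t$. There are $J=w(T+1)$ spurs and, by (3), $O(m)$ edges.

For any $r\in[1,\kappa]^E$, a cable has conductance at most $1/(2\kappa)$ and a spur has conductance at least $1/\kappa$. Suppose that $h$ is harmonic at a junction and inside its two cables. Then $|h-h(t)|$ at that junction is at most half of its maximum over the two neighboring junctions. Iterating, we find for any $D$ that

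$$h\text{ harmonic on }V[i-D,i'+D]\ \Longrightarrow\ |h-h(t)|\le2^{1-D}\|h\|_\infty\ \text{ on }V[i,i'].\tag{6}$$

Use the windows (5), with $D$ now a large constant multiple of $b$, and let $Z=\{t\}$. In round $j$, apply Fact 1 with $W=W_{j-1}$. Since $\|h\|_\infty\le2^{O(b)}$, (6) shows that $h$ contributes at most $2^{-b}$ to each current on $E(W_j)$.

A $b$-bit solver may therefore report $CB\varphi_W$ on $E(W_j)$ and the true currents elsewhere. This solver leaks no bits. If $N=\lfloor cT/b\rfloor$ rounds sufficed, Lemma 1 would give $T\le w=O(cT)$, which is false for small $c$. □

**REMARK 1.** *The same bound holds for finding a $(1-\epsilon/2)$-approximately maximum $st$-flow, if each vertex and edge initially knows only its name and its own incidences.*

To see this, add a source $s$ adjacent to every junction. If $\beta_x=1$, join $s$ to $p_x$ and $p'_x$ to $t$, each by $k$ paths of length two. If $\beta_x=-1$, exchange the roles of the two ends. The initial states in $W_0\cup E(W_0)$ do not depend on $\beta$.

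A maximum flow has value $J+wk$ and saturates all edges at $s$ and $t$. In an approximately maximum flow these edges lack at most $\epsilon(J+wk)$ units in total, so conservation gives (2).

For the solver, subtract from $h$ the function that is harmonic on $W_{j-1}$, equals $h(s)$ at $s$, and equals $h(t)$ at all other vertices outside $W_{j-1}$. The difference vanishes at $s$ and $t$, and so decays as in (6). Thus a rounding of $h(s)-h(t)$ to $O(b)$ bits serves as the label, and the counting argument applies with $Z=\{s,t\}$.

## 6. THE PRECONDITIONED FLOW ALGORITHM

In this section we show that the factor $\sqrt\kappa$ in Theorem 2 can be attained with fixed resistances.

Let $P=CBL_r^+B^T$. This is an orthogonal projection for the inner product $\langle y,z\rangle_r=\sum_er_ey_ez_e$. Put $\mathrm{load}_e(r)=\sum_{e'}|P_{ee'}|$.

We use the localization theorem [GNS26], as stated in [GHRS26, Lemma 3]: *for all positive resistances, the entrywise absolute value of $C^{1/2}BL_r^+B^TC^{1/2}$ has spectral norm at most $\alpha:=2\ln n$.* Testing it on the vector $(\sqrt{r_e})_e$ gives

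$$\sum_er_e\,\mathrm{load}_e(r)\le\alpha\sum_er_e.\tag{7}$$

**LEMMA 3 (BOUNDED PRECONDITIONER).** *For every $\kappa\ge1$ there is an $r\in[1,\kappa]^E$ such that $\sum_er_e\le2m$, and $\mathrm{load}_e(r)\le2\alpha$ whenever $r_e<\kappa$.*

PROOF. Map $r$ to the vector with entries $r_e+\mathrm{load}_e(r)-2\alpha$, truncated to $[1,\kappa]$. This map is continuous, so Brouwer's theorem gives a fixed point. There, $r_e<\kappa$ implies $\mathrm{load}_e\le2\alpha$, and $r_e>1$ implies $\mathrm{load}_e\ge2\alpha$. By (7), the edges with $r_e>1$ account for at most half of $\sum_er_e$. The others account for at most $m$. □

Fix this $r$ and let $E'=\{e:r_e<\kappa\}$. Let $f^*\in B_\infty$ route $d$. One electrical flow computes the *residual*

$$u(y)=CBL_r^+(B^Ty-d)=P(y-f^*),$$

and $y-u(y)$ routes $d$ exactly. We seek $y\in B_\infty$ whose residual has small energy, which controls the edges of resistance $\kappa$, and small entries on $E'$. An accelerated method achieves the first goal. Restricting each of its steps to a halfspace achieves the second, with no loss in the rate.

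Put $\gamma_j=j/2$ and $\Gamma_j=\sum_{i\le j}\gamma_i=j(j+1)/4$, and set

$$N=\Big\lceil\max\Big\{\frac1\epsilon\sqrt{\frac{2m}{\kappa F}},\ \Big(\frac{32\alpha}\epsilon\Big)^2\ln2m\Big\}\Big\rceil,\qquad\delta=\sqrt{\frac{\ln2m}N},\qquad\theta=\frac\delta{2\alpha N}.$$

> **Algorithm PreconditionedFlow**
>
> Input: feasible demand $d$ of value $F$, error $\epsilon$.
>
> Set $y_0=v_0=0$. For $j=1,\dots,N$:
>
> 1. Set $z_j=(\Gamma_{j-1}y_{j-1}+\gamma_jv_{j-1})/\Gamma_j$.
> 2. Let $\sigma=\theta\Gamma_{j-1}u(y_{j-1})$ and $\Psi_{j-1}=\sum_{e\in E'}\cosh\sigma_e$. Set $\pi_j(e)=\sinh(\sigma_e)/\Psi_{j-1}$ on $E'$, and $\pi_j(e)=0$ elsewhere.
> 3. Let $v_j$ be the point of $Q_j=\{v\in B_\infty:\pi_j^Tu(v)\le\epsilon/2\}$ closest in $\|\cdot\|_r$ to $v_{j-1}-\gamma_ju(z_j)$.
> 4. Set $y_j=(\Gamma_{j-1}y_{j-1}+\gamma_jv_j)/\Gamma_j$.
>
> Output $(y_N-u(y_N))/(1+\epsilon)$, truncated to $B_\infty$.

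**THEOREM 3.** *Let $1\le\kappa\le m$ and $0<\epsilon<1$, and let $b$ be a large enough constant multiple of $\log(2m/\epsilon)$. Given the resistances of Lemma 3 and a $b$-bit solver,* PreconditionedFlow *computes a $5\epsilon$-approximate flow for every feasible demand of value $F\ge1$ in*

$$O\Big(\frac1\epsilon\sqrt{\frac m{\kappa F}}+\frac{\log^3m}{\epsilon^2}\Big)$$

*rounds. For $\kappa=1$, the second term can be dropped from this bound and from $N$.*

PROOF. We first take all computations to be exact.

*Energy.* The function $\Phi(y)=\frac12\|u(y)\|_r^2$ is convex. Its gradient for $\langle\cdot,\cdot\rangle_r$ is $u(y)$, which is $1$-Lipschitz. Let $\Phi_j\le\Phi$ be its linearization at $z_j$. Since $y_j-z_j=\frac{\gamma_j}{\Gamma_j}(v_j-v_{j-1})$ and $\gamma_j^2\le\Gamma_j$,

$$\begin{aligned}\Gamma_j\Phi(y_j)&\le\Gamma_j\Phi_j(y_j)+\tfrac12\|v_j-v_{j-1}\|_r^2\\&\le\Gamma_{j-1}\Phi(y_{j-1})+\gamma_j\Phi_j(v_j)+\tfrac12\|v_j-v_{j-1}\|_r^2.\end{aligned}$$

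The last two terms form a $1$-strongly convex function, which $v_j$ minimizes over $Q_j$. We have $f^*\in Q_j$ and $\Phi_j(f^*)\le\Phi(f^*)=0$. Therefore

$$\Gamma_j\Phi(y_j)+\tfrac12\|v_j-f^*\|_r^2\le\Gamma_{j-1}\Phi(y_{j-1})+\tfrac12\|v_{j-1}-f^*\|_r^2.\tag{8}$$

Since $\|f^*\|_r^2\le2m$, telescoping gives $\|u(y_N)\|_r^2\le8m/N^2$.

*Entries on $E'$.* This step is unnecessary when $\kappa=1$, since $E'$ is then empty. As $u$ is affine,

$$\Gamma_ju(y_j)=\Gamma_{j-1}u(y_{j-1})+\gamma_ju(v_j).$$

For $e\in E'$, Lemma 3 gives $|u(v_j)_e|\le4\alpha$, so $\sigma_e$ changes by at most $\delta\le1$ in each iteration. For $|\tau|\le1$ we have $\cosh(\sigma+\tau)\le(1+\tau^2)\cosh\sigma+\tau\sinh\sigma$. Together with $v_j\in Q_j$, this yields

$$\Psi_j\le(1+\delta^2+\theta\gamma_j\epsilon/2)\,\Psi_{j-1}.\tag{9}$$

Now $\Psi_0\le m$ and $\theta\Gamma_N\ge\delta N/(8\alpha)$. Hence every $e\in E'$ satisfies

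$$|u(y_N)_e|\le\frac\epsilon2+\frac{2\ln2m}{\theta\Gamma_N}\le\frac\epsilon2+16\alpha\delta\le\epsilon.$$

*The output.* Scaling by $1/(1+\epsilon)$ changes the routed demand by at most $2\epsilon F$ in $\ell_1$. Truncation leaves $E'$ untouched. From any other edge it removes at most $(|u(y_N)_e|-\epsilon)_+\le u(y_N)_e^2/(4\epsilon)$. These edges have resistance $\kappa$, so the total removed is at most $2m/(\epsilon\kappa N^2)\le\epsilon F$. The output is thus $4\epsilon$-approximate.

*Implementation.* We have $\pi_j^Tu(v)=\langle PC\pi_j,v\rangle_r+\pi_j^Tu(0)$. So $v_j$ is the truncation of

$$v_{j-1}-\gamma_ju(z_j)-\lambda PC\pi_j$$

for a Lagrange multiplier $\lambda\ge0$. This multiplier is at most $\mathrm{poly}(m/\epsilon)$, because $f^*$ satisfies the halfspace constraint with slack $\epsilon/2$. An iteration uses three electrical flows, and the coordinator announces $\ln\Psi_{j-1}$ and $\lambda$. It therefore takes $O(1)$ rounds.

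All transmitted numbers are bounded by $\mathrm{poly}(m/\epsilon)$. With rounded words and a $b$-bit solver, the computed $v_j$ still lies in $B_\infty$. It is within $2^{-b}\mathrm{poly}(m/\epsilon)$ of the exact step from the same previous iterates. So (8), and the factor in (9), change by at most $2^{-b}\mathrm{poly}(m/\epsilon)$. Summing over the iterations leaves the final error below $5\epsilon F$. □

**REMARK 2.** *For constant $\epsilon\le1/8$ and $b=\Theta(\log m)$, Theorem 2 with $F=\sqrt{m/\kappa}$ gives $\tilde\Omega((m/\kappa)^{1/4})$ rounds. A polylogarithmic number of rounds thus requires $\kappa\ge m/\mathrm{polylog}\,m$. By Theorem 3, $\kappa=m$ is enough.*

## 7. THE GRID LOWER BOUND

In this section we fix one resistance vector $r\in[1,2^b]^E$, chosen with full knowledge of the graph. Its range may be far larger than Theorem 2 allows. We show that if it transmits many signals across a grid horizontally, then the carriers of those signals block vertical transmission. All graphs here have at most $2^{12b}$ edges, and $q$ is a large constant multiple of $b$.

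Consider the random walk with conductances $1/r_e$. Let $U,A,A'$ be disjoint vertex sets. A *wire in $U$ from $A'$ to $A$* is a connected set $D\subseteq U$ with a start vertex adjacent to $A'$, such that the walk from that vertex first exits $D$ into $A$ with probability greater than $2^{-q}$. A *run* of the wire is the part before the exit of a walk that does so.

**LEMMA 4 (CROSSING).** *Let $D_1,\dots,D_\mu$ be disjoint wires, and let $D'_1,\dots,D'_\mu$ be another family of disjoint wires. If every run of every $D_i$ meets every run of every $D'_j$, then $\mu\le2q$.*

PROOF. Color $z\in D_i\cap D'_j$ red if the walk from $z$ leaves $D_i$ no later than it leaves $D'_j$ with probability at least $1/2$. Otherwise color it blue.

Follow the walk from the start of $D_i$ until it exits $D_i$. Each time it reaches a red vertex in a new $D'_j$, it has probability at least $1/2$ of exiting before it enters another. So it visits red vertices in more than $q$ of the sets $D'_j$ with probability at most $2^{-q}$. Hence some run of $D_i$ has red vertices in at most $q$ of them. Likewise, some run of $D'_j$ has blue vertices in at most $q$ of the sets $D_i$.

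Each of the $\mu^2$ pairs of chosen runs shares a red or a blue vertex. Thus $\mu^2\le2\mu q$. □

The next lemma says that a planar region with few wires transmits little. Its alternating sign argument is familiar from circular planar networks [CIM98].

**LEMMA 5 (SCREENING).** *Let $G$ be planar, and let $W$ be the disjoint union of $U_1$, $K$ and $U_2$. Let $A_1,A_2,Z$ be disjoint sets outside $W$, and let $A'_1,A'_2\subseteq K$. Suppose that each $A_i$ and $A'_i$ is nonempty and connected, and that*

$$\partial U_i\subseteq A_i\cup A'_i\cup Z,\qquad\partial K\subseteq U_1\cup U_2\cup Z.$$

*Let $\rho\ge2$ be even, and suppose that neither $U_i$ contains $\rho$ disjoint wires from $A'_i$ to $A_i$. Then, for every query, the currents on edges inside $K\cup Z$ are determined to within $2^{-b}$ by $a|_W$ and $O((\rho+|Z|)b)$ further bits.*

PROOF. Let $X_i$ be the set of vertices of $U_i$ adjacent to $A'_i$. For $x\in X_i$ and $y\in A_i$, let $H_i(x,y)$ be the probability that the walk from $x$ first exits $U_i$ at $y$. We claim that $H_i$ has fewer than $\rho$ singular values above $\eta:=n^22^{-q}$.

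Suppose otherwise. Form a matrix whose columns are the top $\rho$ left singular vectors, and choose $\rho$ rows that maximize the absolute determinant. By Cramer's rule, any signs on these rows extend to a vector in the column span with entries at most $\rho$ in absolute value. This vector equals $H_ig$ for some $g$ with $\|g\|_\infty\le n^{3/2}/\eta<2^q$.

Contract $A'_i$ to a vertex $o$ in the plane, and fix one edge from $o$ to each chosen vertex. Number these vertices $x_1,\dots,x_\rho$ in the cyclic order of the edges, and prescribe the sign $(-1)^l$ at $x_l$. Let $\omega$ be harmonic on $U_i$, equal to $g$ on $A_i$, and zero elsewhere. Then $\omega(x_l)=(-1)^l$.

Let $D_l$ be the component of $x_l$ in $\{z\in U_i:(-1)^l\omega(z)>0\}$. We have $(-1)^l\omega\le0$ on $\partial D_l\setminus A_i$. Optional stopping gives

$$1\le\|g\|_\infty\cdot\Pr[\text{the walk from }x_l\text{ first exits }D_l\text{ into }A_i],$$

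so $D_l$ is a wire.

Two of these wires are either equal or disjoint. If $D_l=D_{l'}$ with $l\ne l'$, then a path in $D_l$ and the edges $ox_l$ and $ox_{l'}$ form a cycle. This cycle separates $x_{l-1}$ from $x_{l+1}$, with indices taken modulo $\rho$. But $D_{l-1}\cup A_i\cup D_{l+1}$ is connected and avoids the cycle, which is impossible. So the $\rho$ wires are disjoint, contrary to the hypothesis. This proves the claim.

By Fact 1, it now suffices to describe $h|_{K\cup Z}$ to within $2^{-b-1}$, where $h$ is harmonic on $W$ and $\|h\|_\infty\le2^{O(b)}$. On $W\cup A_1\cup A_2\cup Z$, write $h=h_0+h_1+h_2$ as follows.

- The function $h_0$ is harmonic on $W$, equals $h$ on $Z$, and vanishes on $A_1\cup A_2$.
- The function $h_1$ is harmonic on $U_1\cup U_2$, equals $h$ on $A_1\cup A_2$, and vanishes on $K\cup Z$.
- The remainder $h_2$ vanishes outside $W$ and satisfies $L_rh_2=-L_rh_1$ on $W$.

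The last right-hand side is supported on $K$ and depends linearly on the vectors $h_1|_{X_i}=H_i\,h|_{A_i}$. The inverse of the $W\times W$ block of $L_r$ has entries at most $n2^b$. So $h_2$ is a linear function of these two vectors, of norm $2^{O(b)}$.

By the claim, $h|_{K\cup Z}$ is therefore within $2^{O(b)}\eta\le2^{-b-2}$ of a fixed subspace of dimension at most $2\rho+|Z|$. The ball of radius $2^{O(b)}$ in this subspace has a $2^{-b-2}$-net of size $2^{O((\rho+|Z|)b)}$. The nearest net point is the required description. □

**THEOREM 4.** *For all large enough $N$ and all $b\ge\log_2N$, there is a rectangular grid with $O(N^6b^5)$ edges and an $\epsilon=\Omega(1/(N^4b^3))$ such that the following holds. For every fixed $r\in[1,2^b]^E$, no $N$-round algorithm that uses only the resistances $r$ and a $b$-bit solver solves all feasible demands.*

PROOF. For a large integer constant $c$, put

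$$\mu=2q+2,\qquad\rho=2N(\mu+1)+4,\qquad n_1=cN\rho b,\qquad\ell=cNn_1b.$$

The grid has $n_1$ rows. Its columns are *markers* $M_0,\dots,M_{2N+1}$, with a *strip* of $\ell$ columns between consecutive markers. So it has $n_2=O(N^4b^3)$ columns and $O(N^6b^5)\le2^{12b}$ edges. Set $\epsilon=1/(12n_2)$. Our rails will be alternate rows or alternate columns, with $k=1$ and $J\le2wn_2$, so (1) holds.

*Case 1: no strip contains $\rho$ disjoint wires from one of its markers to the other.* Take alternate rows as rails. Let $W_j$ be the set of vertices strictly between $M_j$ and $M_{2N+1-j}$, and let $Z=\emptyset$.

Apply Lemma 5 with $W=W_{j-1}$ and $K=W_j\cup\partial W_j$. The sets $U_i$ are the two remaining strips, and $A_i,A'_i$ are their markers. This gives a $b$-bit solver that leaks $O(\rho b)$ bits. If $N$ rounds sufficed, Lemma 1 would give $n_1=O(N\rho b)$, which is false for large $c$.

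*Case 2: some strip $S$ contains $\rho$ such wires.* Every run of these wires crosses $S$ from side to side. Choose in each wire a simple path that crosses $S$ and meets its first and last columns only at its ends. These paths are disjoint, so we can number them $P_0,\dots,P_{\rho-1}$ from bottom to top. Each separates the part of $S$ below it from the part above. Each wire, being connected, lies on the same side of every other chosen path as its own path does.

Take alternate columns of $S$ as rails. Let $Z$ consist of the two markers bounding $S$. Let $W_j$ be the part of $S$ strictly between $P_{j(\mu+1)}$ and $P_{\rho-1-j(\mu+1)}$. The set $W_0$ avoids the top and bottom rows. The set $W_N$ contains $P_{N(\mu+1)+1}$, which meets every column of $S$. So these sets are windows.

In round $j$, let $W=W_{j-1}$, with bounding paths $A_1,A_2$. Let $K$ consist of $W_j$ and its bounding paths $A'_1,A'_2$. Let $U_i$ be the part of $S$ strictly between $A_i$ and $A'_i$.

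Each $U_i$ contains $\mu$ of the horizontal wires, and every run of these separates $A_i$ from $A'_i$ in $S$. So every run of a wire in $U_i$ from $A'_i$ to $A_i$ meets all of those runs. Since $\mu>2q$, Lemma 4 shows that $U_i$ does not contain $\mu$ disjoint wires from $A'_i$ to $A_i$.

Lemma 5, with $\mu$ in place of $\rho$, now gives a $b$-bit solver that leaks $O((\mu+n_1)b)=O(n_1b)$ bits. If $N$ rounds sufficed, Lemma 1 would give $\ell=O(Nn_1b)$, which is again false for large $c$. □

For $b=\Theta(\log N)$, these are the bounds $\tilde\Omega(\epsilon^{-1/4})$ and $\tilde\Omega(m^{1/6})$ stated in the introduction.

## 8. DISCUSSION AND CONCLUSION

Three gaps remain in our model. First, for $F<\sqrt m/\epsilon$, Theorem 1 gives only $\tilde\Omega(\sqrt F)$, because it needs many rails to overwhelm the coordinator. We do not know whether the exponent $1/3$ of Corollary 1 holds for all unweighted algorithms.

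Second, with the best fixed preconditioner, the exponent of $1/\epsilon$ lies between $1/4$ and $2$ when the dependence on $m$ is polylogarithmic. Finding the resistances of Lemma 3 efficiently is also open, as it is for those of [GHRS26].

Third, we prove nothing about algorithms that both change the resistances and let them range over a factor of $m$ or more, as interior point methods do. Such an algorithm can effectively disconnect the spurs and send signals along the rails. A lower bound for it would need a different kind of example.
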